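\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Learning every noiseless problem with the Gibbs algorithm at zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks whether the Gibbs algorithm, with a prior that can fit every sample, learns every noiseless classification problem at arbitrarily low temperature. For the Gaussian process prior with Gaussian kernel on $\R^d$ the answer is yes, without any assumption on the input distribution or the target. With Bayes error $L^*$, the limiting error of a random interpolator is at most $C_dL^*\ln(1/L^*)$. For stationary kernels which are not infinitely differentiable the answer is no. With the Laplace kernel, for example, all noiseless problems are learned if and only if the inverse temperature tends to infinity and is at most of the order of the sample size. The positive result is out of reach of the prior volume bound, which at zero temperature becomes vacuous on a threshold problem for every such prior.
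\end{abstract}

\section{Introduction}

The Gibbs algorithm reweights a prior by a factor which decays exponentially in the empirical error, at a rate $\beta$, and then draws one hypothesis. If the prior can fit the sample, then at zero temperature, $\beta=\infty$, the output is a random interpolator. This is one of the simplest models of learning without explicit regularization.

\citet{maurer} bounds the generalization error of the draw, at all temperatures, by the prior volume of the hypotheses with similar or smaller empirical error. He observes that in binary classification a hard margin makes this volume positive, so that the bound remains finite as $\beta\to\infty$. Now in the feature space of a strictly positive definite kernel \emph{every} sample of distinct inputs has a hard margin, however it is labeled. The margin and the volume shrink as the sample size $n$ grows, and one may ask what remains in the limit. If the labels are a function of the inputs, does the error of the Gibbs algorithm tend to zero, however low the temperature?

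As long as $\beta\to\infty$ and $\beta=O(n)$, the volume bound gives a positive answer, because it can disregard a small fraction $r$ of awkward examples at the price $\beta r$. At lower temperatures the algorithm insists on fitting these examples. The question is then whether a few of them can spoil the predictions on all the others.

We show that this depends on the smoothness of the prior. For the Gaussian kernel each awkward example costs only a bounded number of dimensions, wherever it lies and however hard it is to fit. The resulting high probability bound does not involve the temperature. It implies consistency on every noiseless distribution, and a distribution-free limit on the damage done by interpolating noise. For stationary kernels of finite smoothness, such as the Laplace and Mat\'ern kernels, a set of arbitrarily small probability can keep returning the algorithm to the level of random guessing. This reverses the order familiar from kernel regression, where interpolation is considered mild for the Laplace kernel and catastrophic for the Gaussian kernel \citep{mallinar}.

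Section \ref{sec:prelim} fixes notation, and Section \ref{sec:main} contains the main result with its proof. Section \ref{sec:interp} derives the consequences for noiseless and noisy data and compares them with the volume bound. Section \ref{sec:rough} treats kernels of finite smoothness, Section \ref{sec:beyond} other algorithms, and Section \ref{sec:related} earlier work.

\section{Preliminaries}\label{sec:prelim}

Data are pairs $x=(z,y)\in\R^d\times\{-1,1\}$ with law $\mu$, and $\x\sim\mu^n$ is the sample. A hypothesis is a real function $h$ on $\R^d$. It errs on $(z,y)$ if $yh(z)\le0$. Its true and empirical errors are $L(h)$ and $\hat L(h,\x)$. The Bayes error $L^*$ is the infimum of $L$ over all measurable functions, and $\mu$ is \emph{noiseless} if $L^*=0$.

A prior $\pi$ is a probability measure on hypotheses, for which $(h,z)\mapsto h(z)$ is measurable. As in \citet{maurer} we write
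\[
\varphi(t)=\pi\{h:L(h)\le t\},\qquad \hat\varphi(t,\x)=\pi\{h:\hat L(h,\x)\le t\}.
\]
For $0<\beta<\infty$ the Gibbs posterior $\hat G_\beta(\x)$ has $\pi$-density proportional to $e^{-\beta\hat L(h,\x)}$. Its limit $\hat G_\infty(\x)$ is the prior conditioned on $\hat L\le t$, for the least $t$ with $\hat\varphi(t,\x)>0$. In all cases the density is $q(\hat L(h,\x))$ with a non-increasing function $q$. Since it integrates to one,
\begin{equation}\label{eq:density}
q(t)\,\hat\varphi(t,\x)\le1\quad\text{for all }t.
\end{equation}
Given a sequence $\beta_n\in(0,\infty]$, we denote by $h_n$ a draw from $\hat G_{\beta_n}(\x)$ with $\x\sim\mu^n$. The algorithm \emph{learns every noiseless problem} if $\E L(h_n)\to0$ for every noiseless $\mu$.

Let $\kappa$ be the relative entropy of Bernoulli variables. Corollary 3.2 of \citet{maurer} states that for $n\ge8$, with probability at least $1-\delta$ in $\x$ and $h\sim\hat G_\beta(\x)$,
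\begin{equation}\label{eq:volume}
\kappa\big(\hat L(h,\x),L(h)\big)\le\frac{\Lambda_\beta+\ln(2\sqrt n/\delta)}{n},\qquad
\Lambda_\beta=\inf_r\Big(\beta r+\ln\frac1{\hat\varphi(\hat L(h,\x)+r,\x)}\Big).
\end{equation}

For a continuous positive semidefinite kernel $K$ let $H_K$ be the reproducing kernel Hilbert space and $\Phi(z)=K(\cdot,z)$. The \emph{prior with kernel $K$} is the law of the centered Gaussian process with covariance $K$. If $K$ is strictly positive definite, then $\hat\varphi(0,\x)>0$ whenever no input occurs with both labels.

We will use the following decomposition. Let $F$ be the span of $\Phi(z_1),\dots,\Phi(z_N)$, where the $z_i$ include the training inputs. Under the prior
\begin{equation}\label{eq:split}
h=w+h^\perp ,
\end{equation}
where $w$ is a standard Gaussian vector in $F$ and $h^\perp$ is an independent centered Gaussian process with standard deviation $\dist(\Phi(z),F)$ at $z$. In particular $h(z_i)=w(z_i)$, so $\hat L(h,\x)$ depends only on the direction of $w$. Reweighting the prior by a function of $\hat L$ therefore changes neither the law of $\|w\|$, nor the law of $h^\perp$, nor the independence of $w$ and $h^\perp$. Thus $\E\|w\|^2\le N$ under every Gibbs posterior, however small the volume of the good hypotheses may be.

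\section{A generalization bound for the Gaussian kernel}\label{sec:main}

In this section $\pi$ is the prior with kernel $K(z,z')=e^{-|z-z'|^2/2}$. Any other fixed bandwidth is covered by rescaling the inputs. We also need the wider Gaussian kernel $k=K^{1/3}$. The function $g$ below is only a reference for comparison and is unknown to the algorithm.

\begin{theorem}\label{thm:main}
Let $\mu$ be any distribution, $g\in H_k$, $R>0$ and $\delta\in(0,1)$. Set
\begin{gather*}
r=\mu\{(z,y):yg(z)<1\text{ or }|z|>R\},\\
p=\Big\lceil\max\Big\{8R^2,\ \ln\frac{16n^3(1+\|g\|)}{\delta^2}\Big\}\Big\rceil,\qquad
\epsilon=16\cdot3^d\Big(r+\frac{p^d}{n}\Big).
\end{gather*}
If $\epsilon\le1$, then for every $\beta\in(0,\infty]$, with probability at least $1-5\delta$ in $\x\sim\mu^n$ and $h\sim\hat G_\beta(\x)$,
\[
\sqrt{L(h)}\le\sqrt{\hat L(h,\x)}+2\sqrt{\epsilon\ln(2e/\epsilon)}.
\]
\end{theorem}

The idea is to multiply $g$ by a sum of squares which vanishes at the exceptional examples. The product never has the wrong sign, but it may be extremely small at the other examples. We show that, outside a subspace of low dimension, the features of these examples are smaller still.

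Write $\psi(z)=k(\cdot,z)$. Since $K=k^3$, there is a linear isometry
\[
J:H_K\to H_k\otimes H_k\otimes H_k,\qquad J\Phi(z)=\psi(z)\otimes\psi(z)\otimes\psi(z).
\]
Its adjoint is a contraction which sends $u_1\otimes u_2\otimes u_3$ to the pointwise product $u_1u_2u_3$ \citep{aronszajn}.

\begin{lemma}\label{lem:trace}
If $P$ is an orthogonal projection of finite rank in $H_k$, then
\[
\tr\big(J^*(P\otimes I\otimes I)J\big)=3^d\operatorname{rank}P .
\]
The same holds with $P$ in either of the other two positions.
\end{lemma}

\begin{proof}
By symmetry and additivity it suffices to treat the first position and the projection on a unit vector $u$. The trace is then the squared Hilbert--Schmidt norm of $(\langle u,\cdot\rangle\otimes I\otimes I)J$, which sends $\Phi(z)$ to $u(z)\,\psi(z)\otimes\psi(z)$. The closed span of the vectors $\psi(z)\otimes\psi(z)$ is a copy of $H_{k^2}$. So this operator is the adjoint of the multiplication operator $M_u:H_{k^2}\to H_K$, $f\mapsto uf$.

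For $s=1,2,3$ let $\rho_s$ be the density of $\mathcal N(0,\frac s3I_d)$, which is the spectral density of $k^s$. The map
\[
a\mapsto\int a(\omega)\sqrt{\rho_s(\omega)}\,e^{i\langle\omega,\cdot\rangle}d\omega
\]
is unitary from $L^2(\R^d)$ onto the complexification of $H_{k^s}$. If $u$ corresponds to $a$, then $M_u$ corresponds to the integral operator with kernel
\[
(\xi,\omega')\mapsto a(\xi-\omega')\sqrt{\rho_1(\xi-\omega')\rho_2(\omega')/\rho_3(\xi)} .
\]
Hence
\[
\|M_u\|_{HS}^2=\int|a(\omega)|^2\int\frac{\rho_1(\omega)\rho_2(\xi-\omega)}{\rho_3(\xi)}\,d\xi\,d\omega .
\]
The quotient is the conditional density of one Gaussian summand given the sum $\xi$, that is, the density of $\mathcal N(\xi/3,\frac29I_d)$ at $\omega$. Its integral over $\xi$ is $3^d$.
\end{proof}

\begin{proposition}\label{prop:geometry}
Let $(z_1,y_1),\dots,(z_N,y_N)$ be arbitrary, $g\in H_k$, $R>0$, and let $p\ge8R^2$ be an integer. Let $B=\{i:y_ig(z_i)<1\text{ or }|z_i|>R\}$. There are a subspace $U\subseteq H_K$ and a function $v\in H_K$ with
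\[
\dim U\le2\cdot3^d\,(2|B|+p^d),\qquad \|v\|\le\sqrt{2N}\,\|g\|\,e^{-p},
\]
such that
\begin{equation}\label{eq:dominate}
y_iv(z_i)\ge\dist(\Phi(z_i),U)\quad\text{for all }i=1,\dots,N.
\end{equation}
\end{proposition}

\begin{proof}
Let $P$ be the projection on the span of $\{\psi(z_i):i\in B\}$, and write $P^\perp=I-P$. The functions $e^{-|z|^2/6}z^\alpha/\sqrt{3^{|\alpha|}\alpha!}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $H_k$ \citep{shs}. Let $Q$ be the projection on those with $|\alpha|<p$. Its rank is at most $p^d$, and for $|z|\le R$
\begin{equation}\label{eq:tail}
\|Q^\perp\psi(z)\|^2=e^{-|z|^2/3}\sum_{j\ge p}\frac{(|z|^2/3)^j}{j!}\le\frac{(R^2/3)^p}{p!}\le\Big(\frac{R^2}{p}\Big)^p\le e^{-2p}.
\end{equation}

Consider $A=J^*(P^\perp\otimes P^\perp\otimes Q^\perp)J$, which satisfies $0\preceq A\preceq I$. Projections acting on different factors commute, so
\[
I-A\preceq J^*\big(P\otimes I\otimes I+I\otimes P\otimes I+I\otimes I\otimes Q\big)J .
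\]
Lemma \ref{lem:trace} gives $\tr(I-A)\le3^d(2|B|+p^d)$. Let $U$ be spanned by the eigenvectors of $I-A$ with eigenvalue greater than $1/2$. Its dimension is at most twice this trace, and $2A$ dominates the projection on $U^\perp$. Therefore, for every $z$,
\begin{equation}\label{eq:distance}
\dist(\Phi(z),U)\le\sqrt{2\langle A\Phi(z),\Phi(z)\rangle}=\sqrt2\,\|P^\perp\psi(z)\|^2\,\|Q^\perp\psi(z)\| .
\end{equation}

Let $u_1,\dots,u_s$, with $s\le N$, be an orthonormal basis of the span of the vectors $P^\perp\psi(z_i)$. Define
\[
v=\sqrt2\,e^{-p}\,g\sum_{l}u_l^2=\sqrt2\,e^{-p}J^*\sum_lu_l\otimes u_l\otimes g .
\]
The sum of tensors has norm $\sqrt s\,\|g\|$, which gives the bound on $\|v\|$. Moreover
\[
y_iv(z_i)=\sqrt2\,e^{-p}\,y_ig(z_i)\,\|P^\perp\psi(z_i)\|^2 .
\]
For $i\notin B$ the claim (\ref{eq:dominate}) now follows from (\ref{eq:tail}) and (\ref{eq:distance}). For $i\in B$ we have $P^\perp\psi(z_i)=0$, and both sides of (\ref{eq:dominate}) vanish.
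\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take an independent second sample $\x'\sim\mu^n$. Write $a(f)$ and $a'(f)$ for the numbers of errors of a function $f$ on $\x$ and on $\x'$. Define $B$ as in Proposition \ref{prop:geometry} for the $2n$ pooled examples. Since $\E e^{|B|}\le e^{2(e-1)nr}\le e^{4nr}$, with probability at least $1-\delta$
\[
|B|\le4nr+\ln(1/\delta)\le4nr+p/2 .
\]
Condition on the unordered pairs $\{x_i,x_i'\}$ and suppose that this inequality holds. Choose $U$ and $v$ by Proposition \ref{prop:geometry}, depending only on the unordered pairs. Let $F$ be the span of the $2n$ features. Projecting $v$ on $F$ preserves its values at the pooled inputs and does not increase its norm, so we may assume $v\in F$. The space $U'=U+\R v$ has dimension at most
\[
2\cdot3^d(8nr+2p^d)+1\le\epsilon n .
\]

\emph{Step 1: the draw is dominated by a member of $U'$.} Fix also which member of each pair belongs to $\x$, and let $w\in F$ be as in (\ref{eq:split}). Put $\tau=\sqrt{2n/\delta}$. By Markov's inequality $\|w\|\le\tau$ with posterior probability at least $1-\delta$. The vector $b=2\tau v$ satisfies
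\[
\|b\|\le\frac{4\sqrt2\,n\|g\|e^{-p}}{\sqrt\delta}\le\frac{\delta}{2\sqrt2\,n^2}.
\]
For $t\in\{0,\frac1n,\dots,\frac{n-1}n\}$ let $S_t=\{w\in F:\hat L(w,\x)\le t\}$. We also write $\pi$ for the standard Gaussian measure on $F$, so $\pi(S_t)=\hat\varphi(t,\x)$. By (\ref{eq:dominate}), adding $b$ creates no new errors, so $S_t+b\subseteq S_t$. If $\pi(S_t)>0$, then $\E_\pi[\|w\|\mid S_t]\le\sqrt{2n}$, because $S_t$ is a cone. Hence
\[
\frac{\pi(S_t+b)}{\pi(S_t)}=\E_\pi\big[e^{-\langle w,b\rangle-\|b\|^2/2}\,\big|\,S_t\big]\ge1-\sqrt{2n}\,\|b\|-\frac{\|b\|^2}2\ge1-\frac\delta n .
\]
The event $\hat L(w,\x)=t<\hat L(w-b,\x)$ is contained in $S_t\setminus(S_t+b)$, and on this event the posterior density equals $q(t)$. By (\ref{eq:density}) its posterior probability is at most $\delta/n$. Summing over $t$, we have with posterior probability at least $1-2\delta$ both $\|w\|\le\tau$ and $a(w-b)=a(w)$.

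In this event let $f=w_U-\tau v\in U'$, where $w_U$ is the projection of $w$ on $U$. At every pooled example (\ref{eq:dominate}) gives
\[
|w(z_i)-w_U(z_i)|\le\|w\|\dist(\Phi(z_i),U)\le\tau y_iv(z_i),
\]
and therefore
\[
y_i(w-b)(z_i)\le y_if(z_i)\le y_iw(z_i).
\]
It follows that $a(f)\le a(h)$ and $a'(f)\ge a'(h)$.

\emph{Step 2: symmetrization.} The error sets of the members of $U'$ have VC-dimension at most $\dim U'$. By Sauer's lemma they produce at most $(2e/\epsilon)^{\epsilon n}$ patterns on the pooled sample \citep[Chapter 13]{dgl}. For a fixed pattern, $a'-a$ is a sum of at most $a+a'$ independent random signs, which come from the assignment within the pairs. Set $\theta=\epsilon n\ln(2e/\epsilon)+\ln(1/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all patterns satisfy $a'-a\le\sqrt{2\theta(a+a')}$, and hence $\sqrt{a'}\le\sqrt a+\sqrt{2\theta}$. Together with Step 1 this gives
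\[
\sqrt{a'(h)}\le\sqrt{a(h)}+\sqrt{2\theta}
\]
with unconditional probability at least $1-4\delta$.

Given $\x$ and $h$, the variable $a'(h)$ is binomial with mean $nL(h)$. By the Chernoff bound, with probability at least $1-\delta$,
\[
\sqrt{nL(h)}\le\sqrt{a'(h)}+\sqrt{2\ln(1/\delta)} .
\]
Finally $\ln(1/\delta)\le p/2\le\epsilon n/96$, so $\sqrt{2\theta}+\sqrt{2\ln(1/\delta)}\le2\sqrt{\epsilon n\ln(2e/\epsilon)}$. Division by $\sqrt n$ gives the result.
\end{proof}

Two remarks may help to place the theorem.

1. The number $r$ is the error fraction allowed by a soft margin. In (\ref{eq:volume}) it contributes $\beta r/n$. Here it contributes a multiple of $r\ln(1/r)$, at all temperatures. The norm of $g$, which is the inverse of the margin, enters only through its logarithm.

2. Nothing is assumed about the exceptional examples. They can have opposite labels at arbitrarily small distances, so that the hard margin and the volume $\hat\varphi(0,\x)$ are as small as one likes. Step 1 is insensitive to this, because it only compares a level set with its own translate.

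\section{Interpretation of Theorem \ref{thm:main}}\label{sec:interp}

The restrictions of $H_k$ are uniformly dense in the continuous functions on any closed ball, by the Weierstrass theorem. Applying the theorems of Lusin and Tietze to a Bayes classifier, we can therefore choose $g$ and $R$ so that $r$ is arbitrarily close to $L^*$. With $g$ and $R$ fixed and $\delta=n^{-2}$ we have $p^d/n\to0$. So if $\epsilon^*=16\cdot3^dL^*<1$, the Borel--Cantelli lemma gives, for every sequence of temperatures, almost surely
\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}\Big(\sqrt{L(h_n)}-\sqrt{\hat L(h_n,\x)}\Big)\le2\sqrt{\epsilon^*\ln(2e/\epsilon^*)},
\end{equation}
where the right hand side is zero if $L^*=0$.

\subsection{Noiseless data}

\begin{corollary}\label{cor:noiseless}
With the Gaussian kernel the Gibbs algorithm learns every noiseless problem if and only if $\beta_n\to\infty$. If $\beta_n=\infty$ for all $n$, then $L(h_n)\to0$ almost surely for every noiseless $\mu$.
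\end{corollary}

\begin{proof}
At zero temperature $\hat L(h_n,\x)=0$, so the last assertion follows from (\ref{eq:limit}).

For general $\beta_n\to\infty$ we need $\hat L(h_n,\x)\to0$ in probability. The prior has continuous paths, and on every ball $H_K$ is dense in the continuous functions. It therefore charges every uniform neighborhood of every continuous function on a ball \citep{vvz}, which gives $\varphi(t)>0$ for all $t>0$. By the law of large numbers, Fubini's theorem and Markov's inequality,
\begin{equation}\label{eq:mass}
\Pr\{\hat\varphi(2t,\x)\ge\varphi(t)/2\}\to1 .
\end{equation}
In this event the posterior probability of $\hat L>3t$ is at most $2e^{-\beta_nt}/\varphi(t)$, which tends to zero.

Conversely, the posterior density is at least $e^{-\beta_n}$ and $\E_\pi L=1/2$, so $\E L(h_n)\ge e^{-\beta_n}/2$.
\end{proof}

\subsection{Interpolation of noise}

\begin{corollary}\label{cor:noise}
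Let the input distribution have no atoms and let $\beta_n=\infty$. With the Gaussian kernel, almost surely every $h_n$ classifies its training sample correctly, and
\[
\limsup_{n\to\infty}L(h_n)\le64\cdot3^d\,L^*\ln(1/L^*).
\]
\end{corollary}

\begin{proof}
The inputs are almost surely distinct, so $\hat L(h_n,\x)=0$. If $\epsilon^*<1$, use (\ref{eq:limit}) and $2e/\epsilon^*\le1/L^*$. Otherwise the bound exceeds one, since $L^*\le1/2$.
\end{proof}

The noise may depend on the input in any way. Although every wrong label is fitted, the limiting error tends to zero with the noise level, uniformly over these distributions. The nearest neighbor rule is the classical example of this behavior \citep{cover,dgl}. It owes it to locality, whereas the hypotheses here are entire functions, determined by their values in any open set.

\subsection{Prior volume}

For a prior which fits the sample, the zero temperature limit of $\Lambda_\beta$ is $\ln(1/\hat\varphi(0,\x))$ \citep[Proposition 4.4]{maurer}. This quantity cannot explain Corollary \ref{cor:noiseless}, and a change of prior does not help. The following simple observation is in the spirit of \citet{livni}.

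\begin{proposition}\label{prop:volume}
For every prior on functions on $\R$ there is a distribution, labeled by a threshold, such that almost surely $\ln(1/\hat\varphi(0,\x))\ge n^2$ for all large $n$.
\end{proposition}

\begin{proof}
Let $D_t(c)$ be the prior probability that exactly one of $h(c-t)$ and $h(c+t)$ is positive. Continuity of translation in $L^1_{\rm loc}$ and dominated convergence give $\int_0^1D_t(c)\,dc\to0$ as $t\to0$. Choose $t_j\downarrow0$ with
\[
\int_0^1\sum_{j\ge1}\exp(16^{j+1})\,D_{t_j}(c)\,dc<1 .
\]
Then some $c$ satisfies $D_{t_j}(c)\le\exp(-16^{j+1})$ for all $j$. Give mass $2^{-j-1}$ to each of the examples $(c+t_j,1)$ and $(c-t_j,-1)$. For $4^j\le n<4^{j+1}$ the sample contains both of them, except with probability at most $2e^{-\sqrt n/2}$, and then $\hat\varphi(0,\x)\le e^{-n^2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Kernels of finite smoothness}\label{sec:rough}

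The counterexamples are one-dimensional, and apply in $\R^d$ by restriction to a line. Let $K(z,z')=\int e^{i\omega(z-z')}d\lambda(\omega)$, with a symmetric probability measure $\lambda$ on $\R$.

\begin{theorem}\label{thm:rough}
Suppose that one of the following holds.

(i) $K$ is strictly positive definite on $[0,1]$ and not infinitely differentiable, and $\beta_n=\infty$ for all $n$.

(ii) $\lambda$ has density proportional to $(1+\omega^2)^{-m}$ for an integer $m\ge1$, and $\limsup\beta_n/n=\infty$.

Then for every $\epsilon\in(0,1)$ there is a noiseless distribution with inputs in $[0,1]$, in which the negative label has probability at most $\epsilon$, such that
\[
\limsup_{n\to\infty}\E L(h_n)\ge\frac12-\epsilon .
\]
\end{theorem}

Case (i) includes all Mat\'ern kernels and the kernels $e^{-|z-z'|^\alpha}$ with $0<\alpha<2$. In the latter family, therefore, only the endpoint $\alpha=2$ learns every noiseless problem at zero temperature. It also includes the infinitely wide ReLU network with one hidden layer and Gaussian weights, with inputs on an arc of the unit circle, whose kernel has a term $|z-z'|^3$ \citep{cho}.

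Case (ii) consists of the Mat\'ern kernels of smoothness $m-\frac12$, with $m=1$ the Laplace kernel. Here the boundary between high and low temperatures is exactly the boundary of consistency.

\begin{corollary}\label{cor:matern}
With a Mat\'ern kernel of half-integer smoothness on $\R^d$, the Gibbs algorithm learns every noiseless problem if and only if $\beta_n\to\infty$ and $\beta_n=O(n)$.
\end{corollary}

\begin{proof}
The last two paragraphs of the proof of Corollary \ref{cor:noiseless} apply to these priors. So $\beta_n\to\infty$ is necessary, and it implies $\hat L(h_n,\x)\to0$ in probability. In the event (\ref{eq:mass}) we have $\Lambda_{\beta_n}\le2t\beta_n+\ln(2/\varphi(t))$, and $t>0$ is arbitrary. If $\beta_n=O(n)$, then (\ref{eq:volume}) gives $L(h_n)\to0$ in probability. Otherwise Theorem \ref{thm:rough} (ii) applies.
\end{proof}

Theorem \ref{thm:rough} is proved in Appendix \ref{app:rough}. A few alternating labels very close to a point $c$ force all existing derivatives of the hypothesis at $c$ to be almost zero. What is left near $c$ is the Taylor remainder, whose values at different scales are almost independent. So a bounded number of examples can make arbitrarily many places behave like independent coins. Repeating this along a Cantor set gives the distribution.

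\section{Beyond the Gibbs algorithm}\label{sec:beyond}

The proof of Theorem \ref{thm:main} used only that, for each sample, the density of the posterior is a non-increasing function of the empirical error. The theorem therefore holds unchanged for every algorithm with such a density relative to the prior with Gaussian kernel. This is the class of Theorem 6.1 in \citet{maurer}, without its Lipschitz condition. It contains the Gibbs algorithm with a data-dependent temperature, and the prior conditioned on a data-dependent level of empirical error.

The majority vote of a posterior has at most twice the posterior's mean error. With the Gaussian kernel and $\beta_n\to\infty$ it therefore also learns every noiseless problem.

\section{Related work}\label{sec:related}

The closest work is \citet{maurer}. \citet{mmp} express the log-density of the posterior as an integral of training errors over temperatures. For an interpolating draw at zero temperature this is again the quantity in Proposition \ref{prop:volume}. The same quantity is used for Gaussian process classifiers by \citet{valle} and \citet{bernstein}. \citet{livni} showed that PAC-Bayesian bounds cannot establish the distribution-free learnability of thresholds.

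Consistency theorems for kernel classifiers typically allow training errors, through regularization \citep{steinwart} or a soft likelihood \citep{ghosal}. \citet{belkin} found experimentally that interpolating kernel classifiers tolerate label noise. They also proved that for the Gaussian kernel the norm required to fit noisy labels grows almost exponentially, which defeats the usual margin bounds. Results on kernel interpolation in fixed dimension mostly concern the square loss \citep{rakhlin,mallinar}. Bounds of the same shape as Corollary \ref{cor:noise} are known for shortest interpolating programs \citep{manoj} and for random interpolating threshold networks of suitable size \citep{harel}, where they are derived from description length and prior volume. \citet{zhu} study the worst-case limiting error of PAC-Bayesian learning rules under label noise. We know of no earlier distribution-free consistency theorem for random interpolation with a fixed Gaussian process prior.

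Multiplying by the square of a polynomial which vanishes on the errors is a device of \citet{abfr}. The addition here is the estimate (\ref{eq:distance}), which compares the size of such a multiplier with the fluctuations of the prior, uniformly over all configurations of points. Lemma \ref{lem:trace} is a relative of the orthogonality relations for coherent states \citep{folland}. Step 2 of the main proof is the classical symmetrization of Vapnik and Chervonenkis.

\section{Conclusion and future directions}

At inverse temperatures up to the order of the sample size, the volume bound explains consistency for Gaussian and Mat\'ern priors alike. At lower temperatures they separate. The Gaussian kernel continues to learn every noiseless problem, down to zero temperature, and stationary kernels of finite smoothness do not.

Other infinitely differentiable kernels, such as the rational quadratic kernel, are covered by neither theorem. The input distributions in Theorem \ref{thm:rough} are singular, and the theorem says nothing about inputs with a density. We do not know whether the factors $3^d$ and $\ln(1/L^*)$ in Corollary \ref{cor:noise} are necessary. Finally, Step 1 uses the randomness of the draw, so the proof does not apply to the classifier of maximal margin.

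\appendix

\section{Table of notation}

\begin{tabular}{l|l}
\hline
$L$, $\hat L$, $L^*$ & true, empirical and Bayes error\\
$\pi$, $\hat G_\beta(\x)$ & prior and Gibbs posterior\\
$q$ & posterior density as a function of $\hat L$\\
$\varphi$, $\hat\varphi$ & distribution functions of $L$ and $\hat L$ under $\pi$\\
$K$, $H_K$, $\Phi$ & kernel of the prior, its Hilbert space and feature map\\
$k$, $H_k$, $\psi$ & the same for the cube root of the Gaussian kernel\\
$w$, $h^\perp$ & the two parts of a hypothesis in (\ref{eq:split})\\
$\lambda$ & spectral measure of a stationary kernel\\
\hline
\end{tabular}

\section{Proof of Theorem \ref{thm:rough}}\label{app:rough}

Let $m\ge1$ be the least integer with $\int\omega^{2m}d\lambda=\infty$. It exists because $K$ is not infinitely differentiable, and in case (ii) it is the given $m$. Identify $\Phi(z)$ with $\omega\mapsto e^{i\omega z}$ in $L^2(\lambda)$. The derivatives $\Phi^{(i)}$, $0\le i<m$, exist and are uniformly continuous, and $u^{(i)}(z)=\langle u,\Phi^{(i)}(z)\rangle$ for $u\in H_K$. Define
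\[
T_c(t)=\Phi(c+t)-\sum_{i<m}\frac{t^i}{i!}\Phi^{(i)}(c),\qquad\sigma(t)=\|T_c(t)\| .
\]
By stationarity $\sigma$ does not depend on $c$. All intervals below are closed and have positive length.

\begin{definition}
Let $N$ disjoint intervals in $[0,1]$ be given, called \emph{cells}, with left endpoints $c_1,\dots,c_N$. A \emph{trap of size $M$} consists of a number $\eta>0$ and, in each cell $a$, of $M$ disjoint subintervals strictly to the right of $c_a+m\eta$, called \emph{children}. The examples $(c_a+i\eta,(-1)^i)$, $0\le i\le m$, are its \emph{pins}. For $z=c_a+t$ in a child of cell $a$ write $T_z=T_{c_a}(t)$ and $\sigma_z=\sigma(t)$. We require $\sigma_z>0$ and the following, with a constant $C_0$.

(a) If $z_1,\dots,z_{NM}$ contains one point of each child, then for all $u\in H_K$
\[
\sum_l\langle u,T_{z_l}\rangle^2/\sigma_{z_l}^2\le C_0\|u\|^2 .
\]

(b) If $u\in H_K$ errs on no pin, then for all $z$ in the children
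\[
|u(z)-\langle u,T_z\rangle|\le\sigma_z\|u\|/\sqrt{NM}.
\]
\end{definition}

\begin{lemma}\label{lem:exist}
For any cells and all large $M$ there is a trap of size $M$, with $C_0$ depending only on $K$.

In case (ii), let also $Y$ be a finite set of examples with distinct inputs outside the cells. Then the traps can be chosen so that $\hat\varphi(0,\x)\ge e^{-CM}$ for every sample of size at most $M$ which consists of members of $Y$, pins, and positively labeled points of the children. The constant $C$ depends on $K$, $Y$ and the cells, but not on $M$ or $\x$.
\end{lemma}

\begin{proof}
If $u$ errs on no pin, it has $m$ zeros in $[c_a,c_a+m\eta]$. By Rolle's theorem each $u^{(i)}$, $i<m$, has a zero there. Since $u(z)-\langle u,T_z\rangle$ is the Taylor polynomial of $u$ at $c_a$,
\begin{equation}\label{eq:rolle}
|u(z)-\langle u,T_z\rangle|\le\sum_{i<m}|u^{(i)}(c_a)|\le\|u\|\sum_{i<m}\ \sup_{0\le s\le m\eta}\|\Phi^{(i)}(s)-\Phi^{(i)}(0)\| .
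\end{equation}

\emph{Case (i).} As a function of $\omega$, the modulus of $T_c(t)/t^m$ is bounded by $|\omega|^m/m!$ and converges to it as $t\to0$. Fatou's lemma gives $\sigma(t)/t^m\to\infty$. On the other hand $\langle f,T_c(t)\rangle=O(t^m)$ for every $f\in L^2(\lambda)$ of bounded support. These $f$ are dense, so the unit vectors $T_c(t)/\sigma(t)$ tend weakly to zero.

We can therefore pick, one after another, $M$ interior points in each cell, such that the corresponding $NM$ unit vectors have pairwise inner products less than $1/(NM)$ in absolute value. By continuity this persists when the points vary in small intervals, which we take as the children. The Gram matrix then has norm at most $2$, which is (a) with $C_0=2$. As $\sigma_z$ is bounded below on the children, (\ref{eq:rolle}) gives (b) for small $\eta$.

\emph{Case (ii).} Here $\|u\|^2$ is equivalent to $\sum_{i\le m}\int|u^{(i)}|^2$. Put $\nu=m-\frac12$. A fixed smooth bump, rescaled to width $s\le1$ and height $s^\nu$, has norm $O(1)$. Taylor's formula gives
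\[
|\langle u,T_c(t)\rangle|\le t^{m-1}V(t),\qquad V(t)=\int_0^t|u^{(m)}(c+s)|\,ds .
\]
By the Cauchy--Schwarz inequality $\sigma(t)=O(t^\nu)$. Testing with a bump centered at $c+t$ and vanishing near $c$ gives the reverse bound, so $\sigma(t)\asymp t^\nu$ for $t\le1$.

Take the children $c_a+4^{-M-l}[1,2]$, $l=1,\dots,M$, and $\eta=4^{-5mM}$, with $M$ so large that every cell is longer than $4^{-M}$. For $t_l\in4^{-M-l}[1,2]$ the intervals $[t_l,2t_l]$ have disjoint interiors. Since $V$ is non-decreasing, Hardy's inequality gives
\[
\sum_l\frac{V(t_l)^2}{t_l}\le2\int_0^{4^{-M}}\frac{V(t)^2}{t^2}\,dt\le8\int_c^{c+4^{-M}}|u^{(m)}|^2 .
\]
Summing over the cells proves (a). The right hand side of (\ref{eq:rolle}) is $O(\sqrt\eta)\|u\|$, again by Cauchy--Schwarz, while $\sigma_z$ is at least a constant times $4^{-2mM}$. This proves (b) for large $M$.

For the volume, let $u_0$ be a sum of bumps with disjoint supports, of two kinds. For each child take a bump supported in $c_a+4^{-M-l}[\frac34,\frac52]$, of height $O(4^{-(M+l)\nu})$, which is at least $3\sigma_z$ on the child. For each pin and each member $(z,y)$ of $Y$ take a bump of radius $\eta/3$ with value $y\eta^\nu$ at $z$. For large $M$ the supports are indeed disjoint, and $\|u_0\|^2=O(M)$.

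Write $h(z)=W(\Phi(z))$ with an isonormal Gaussian process $W$ on $H_K$. Let $S$ be the event that
\begin{itemize}
\item $|W(T_z)|\le\sigma_z$ at every sample point $z$ in a child,
\item $|W(\Phi^{(i)}(c_a))|\le\eta^\nu/2$ for all $a$ and all $i<m$,
\item $|W(\Phi(z))|\le\eta^\nu/2$ at all pins and members of $Y$.
\end{itemize}
In $S$, for large $M$, we have $|h(z)|\le2\sigma_z$ at the sample points in the children. So $h+u_0$ makes no error on $\x$.

For a centered Gaussian vector, the probability that all coordinates lie in given symmetric intervals is at least the product of the individual probabilities \citep{sidak}. There are at most $M$ conditions of the first kind, each of probability above $1/2$. The number of the other conditions does not depend on $M$, and each has probability at least a constant times $\eta^\nu$. Hence $\Pr(S)\ge e^{-O(M)}$. By the Cameron--Martin formula and the symmetry of $S$,
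\[
\hat\varphi(0,\x)\ge e^{-\|u_0\|^2/2}\,\E\big[1_S\cosh W(u_0)\big]\ge e^{-O(M)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coin}
Consider a trap of size $M=jn$, $j\in\mathbb N$, and a sample $\x$ of size $n$ which contains all its pins. Let $h\sim\hat G_\beta(\x)$, and let $Z$ be independent of $h$ and fall in each child with probability $1/(NM)$. Then, with $C_1$ depending only on $K$,
\[
\Pr\{h(Z)\le0\}\ge\frac12-\Pr\{h\text{ errs on a pin}\}-\frac{C_1}{\sqrt j}.
\]
\end{lemma}

\begin{proof}
Use (\ref{eq:split}) with $F$ spanned by the training features. Let $E$ be the event that $h$, or equivalently $w$, errs on no pin. Averaging (a) over independent points of the children gives
\begin{equation}\label{eq:bessel}
\E_Z\big[\langle u,T_Z\rangle^2/\sigma_Z^2\big]\le C_0\|u\|^2/(NM)\quad\text{for all }u\in H_K .
\end{equation}
With (b) and $\E\|w\|^2\le n$ it follows that
\[
\E\big[1_E\,|w(Z)|/\sigma_Z\big]\le(\sqrt{C_0}+1)/\sqrt j .
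\]

Let $\Pi$ be the projection on the span of $F$ and all $\Phi^{(i)}(c_a)$, $i<m$. Its rank is at most $n+mN$. Summing (\ref{eq:bessel}) over an orthonormal basis of its range gives $\E[\|\Pi T_Z\|^2/\sigma_Z^2]\le C_0(m+1)/j$. By Markov's inequality, except with probability at most $2C_0(m+1)/j$,
\[
\dist(\Phi(Z),F)\ge\|(I-\Pi)T_Z\|\ge\sigma_Z/2 .
\]
Given $w$ and such a $Z$, the variable $h(Z)$ is normal with mean $w(Z)$ and standard deviation at least $\sigma_Z/2$. It is then non-positive with probability at least $\frac12-|w(Z)|/\sigma_Z$. Taking the expectation over $E$ and these $Z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
We proceed in stages, starting with the single cell $[0,1]$ and $\epsilon_1=\epsilon/2$. At stage $j$ we are given $N$ cells and a number $\epsilon_j$. Let $Y$ be the set of earlier pins, which lie outside the cells. Each new pin will receive the mass $\alpha=\epsilon_j/((m+1)N)$. Choose $n_j>n_{j-1}$ such that
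\begin{enumerate}
\item Lemma \ref{lem:exist} provides a trap of size $M=jn_j$,
\item with probability at least $1-1/j$, each of $(m+1)N$ given atoms of mass $\alpha$ has frequency at least $\alpha/2$ in a sample of size $n_j$,
\item in case (ii), $\exp(Cjn_j-\beta_{n_j}\alpha/2)\le1/j$, with $C$ from Lemma \ref{lem:exist}.
\end{enumerate}
The last choice is possible because $C$, $j$ and $\alpha$ are fixed and $\limsup\beta_n/n=\infty$. Take this trap, let its children be the cells of stage $j+1$, and set $\epsilon_{j+1}=\min\{\epsilon_j/2,\ 1/(2jn_j)\}$.

Let $\mu_0$ be a probability measure which gives equal mass to the cells of each stage and is carried by their union at each stage. A weak limit point of the uniform distributions on the left endpoints has these properties. Its support contains no pin. Let $\mu$ give the assigned masses to the pins, and distribute the remaining mass, at least $1-\epsilon$, according to $\mu_0$ with label $+1$. This distribution is noiseless.

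Consider a sample of size $n_j$. The pins of later stages have total mass at most $1/(jn_j)$. So with probability at least $1-2/j$ none of them occurs, and every pin of stage $j$ has frequency at least $\alpha/2$. For such a sample, in case (i), the draw errs on no pin of stage $j$, since it interpolates. In case (ii) the normalizing constant of the posterior is at least $\hat\varphi(0,\x)$. The draw therefore errs on a pin of stage $j$ with probability at most $e^{-\beta_{n_j}\alpha/2}/\hat\varphi(0,\x)\le1/j$. Lemma \ref{lem:coin} with $Z\sim\mu_0$ now gives
\[
\E L(h_{n_j})\ge(1-\epsilon)\Big(\frac12-\frac3j-\frac{C_1}{\sqrt j}\Big).
\]
Letting $j\to\infty$ completes the proof.
\end{proof}

\end{document}
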